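# Queuing with Eager and Tolerant Users: the Lower Boundary of the Static Achievable Region to Second Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server is shared by eager customers, who are lost unless served at once, and tolerant customers, who queue. Arrivals are Poisson, job sizes are exponential, and at most $K$ eager customers are served in parallel. When the eager class is speeded up by a factor $n\to\infty$, a known pseudo conservation law gives the mean tolerant sojourn time as a function of the blocking probability. We determine how closely this law can be approached by stationary schedulers that observe neither job sizes nor the tolerant queue, assuming the limiting tolerant queue is stable. For a fixed blocking probability strictly between its least value and one, the smallest gap is $(C+o(1))/n^2$. The constant $C>0$ is given by a linear program over measures, and in closed form for one full-rate call. Randomized admission has a gap of order $1/n$. We also find the order of the optimal gap uniformly near the least blocking probability, with explicit constants on both sides of a transition at distance $n^{-1/2}$.

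## I. Introduction

Voice and data calls that share a link have different needs. A voice call must be accepted immediately or dropped, whereas a data call can wait. The link is therefore judged by the blocking probability of the eager class and the mean sojourn time of the tolerant class. The attainable pairs form the achievable region. A scheduler is *static* if its decisions ignore the tolerant queue.

Kavitha and Sinha [1] studied this region in a fluid limit where eager jobs are short and frequent. They conjectured that the static region is a single curve, given by a pseudo conservation law. They verified the law for processor sharing ($PS$) and capacity division ($CD$) schedulers, which admit each call with a fixed probability, and showed that these families cover the curve. Kavitha, Nair and Sinha [2] proved the law for a broad class of static schedulers. Chaudhary, Kavitha and Nair [3] obtained its dynamic counterpart and the dynamic Pareto frontier, in the same limit.

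The limit does not distinguish static schedulers with equal blocking probabilities, so it cannot say which to use. We optimize over all stationary, size-blind static schedulers at each finite speed $n$, allowing arbitrary memory and randomization. For the exponential model, with a stable limiting tolerant queue, we prove the following.

- At every $n$, the gap to the law is bounded above and below by two explicit functionals with the same quadratic part (Theorem 1).
- At a fixed interior blocking probability, the optimal gap has order $n^{-2}$, and we identify its constant (Theorem 3). The schedulers of [1] have a gap of order $n^{-1}$ (Theorem 2).
- If the blocking probability exceeds its least value by a small amount of order $\delta$, the optimal gap has order $\min\{n^{-1},(n\delta)^{-2}\}$ (Theorem 4).

That fluctuating rates increase delay is classical; see Rolski [4], and Delcoigne, Proutière and Régnié [5] for streaming and data traffic. Antunes et al. [6] expand the mean busy period to second order in the amplitude of a service perturbation. Grosof, Hong and Harchol-Balter [7] give bounds for a given Markov modulation, and credit the Poisson-equation method, also used here, to Falin and Falin. Zheng, Honnappa and Glynn [8] obtain first-order corrections for rapid modulation. Theorem 2 is of this known type and serves as a benchmark.

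The advantage of regular over random admission is also familiar [9], [10]. Our threshold scheduler is a variant of the leaky bucket [11], and our linear program is of the occupation-measure type [12]. To our knowledge, Theorems 1, 3 and 4 are new.

Section II gives the model and Section III the finite-speed law. Sections IV and V treat randomized and counter schedulers, and Section VI gives an example. The longer proofs are in the appendices.

## II. Problem Statement and System Model

The server has unit capacity. Tolerant ($\tau$) customers arrive at rate $\lambda>0$ and have mean size $1/\mu$. Eager ($\epsilon$) customers arrive at rate $\rho n$ and have mean size $1/n$, so $n$ is the parameter $\mu_\epsilon$ of [1]. Arrivals are Poisson, sizes are exponential, and all are independent. The $\tau$-customers are served first come first served, using all capacity left by the $\epsilon$-class.

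*Sharing rule.* At most $K<\infty$ eager customers can be present. When $\ell$ are present, they jointly use a capacity $u\in U_\ell$, where
$$U_0=\{0\},\qquad U_\ell=[\underline u_\ell,\bar u_\ell]\subset(0,1]\quad(\ell\ge1),\qquad 0=\bar u_0<\bar u_1\le\dots\le\bar u_K .$$
The choice $U_\ell=\{1\}$ gives $PS$, and $U_\ell=\{\ell/K\}$ gives $CD$. The choice $U_\ell=[\ell/K,1]$ allows every allocation that guarantees each call the rate $1/K$.

*Static schedulers.* We describe the $\epsilon$-class on a clock running $n$ times faster than real time. Let $\Phi(t)$ be its occupancy and $u(t)\in U_{\Phi(t)}$ its capacity. Let $q(t)\in[0,1]$ be the current admission probability, with $q=0$ when $\Phi=K$.

A static scheduler is a stationary process $(\Phi,q,u)$, independent of the $\tau$-arrivals and $\tau$-sizes. It is progressively measurable for a filtration in which $\Phi$ jumps up with intensity $\rho q$ and down with intensity $u$. Thus it may use the whole $\epsilon$-history, but not job sizes or future arrivals. At real time $t$ the $\tau$-class has capacity $1-u(nt)$. We write
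$$Qf(\ell)=\rho q\,[f(\ell+1)-f(\ell)]+u\,[f(\ell-1)-f(\ell)].$$

### A. Achievable region

The blocking probability is $P_B=1-E[q]$. Admissions balance departures, so the carried load $a$ and the mean leftover capacity $\nu$ are
$$a=E[u]=\rho(1-P_B),\qquad \nu=1-a .$$
Fixing $a$ is therefore the same as fixing $P_B$. We always assume $\lambda<\mu\nu$. The static achievable region at speed $n$ is the set of pairs $(P_B,E[S_\tau])$, where $E[S_\tau]\le\infty$ is the stationary mean sojourn time.

### B. Short-frequent job limits

Let $n\to\infty$ with $\rho$ fixed. The pseudo conservation law [1], [2] states that $E[S_\tau]\to1/(\mu\nu-\lambda)$. Define
$$\Delta_n=E[S_\tau]-\frac1{\mu\nu-\lambda},\qquad \Delta_n^*(a)=\inf\{\Delta_n:\ E[u]=a\}.$$
The infimum is taken separately at each $n$, so $\Delta_n^*$ describes the lower boundary of the region. The sharing rule and $\rho$ are fixed throughout. The letters $c,C$ denote positive constants that may change from line to line.

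## III. A Pseudo Conservation Law at Finite Speed

Let $\Theta$ be a busy period of the $M/M/1$ queue with rates $\lambda$ and $\mu\nu$, independent of the scheduler. Put
$$Y(t)=\int_0^t(u(s)-a)\,ds,\qquad X(t)=\frac{Y(nt)}n,\qquad D=X(\Theta).$$
Thus $D$ is the excess capacity taken by the $\epsilon$-class over a real-time interval of length $\Theta$. For $x\ge0$ and $\theta\ne0$ let
$$\phi_\theta(x)=\int_0^x e^{\theta y}(x-y)\,dy=\frac{e^{\theta x}-1-\theta x}{\theta^2}.$$
Then
$$|\phi_\theta(x)-x^2/2|\le|\theta|\,x^3e^{|\theta|x}/6. \tag{1}$$

**Theorem 1.** For every $n$ and every static scheduler with $\lambda<\mu\nu$,
$$\boxed{\ \frac\mu\nu\,E\,\phi_{-2\mu}(|D|)\ \le\ \Delta_n\ \le\ \frac\mu\nu\,E\,\phi_{4\mu}(|D|).\ }$$

*Proof.* See Appendix A. ∎

The proof uses only that $u$ is stationary, $[0,1]$-valued and independent of the $\tau$-input. Both bounds have the quadratic part $\mu E[D^2]/(2\nu)$.

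We record some facts about $\Theta$. Let $b$ be its density, extended by zero to $t<0$, and let $r=\lambda/(\mu\nu)$. The classical first-passage formula [13] is
$$b^{*j}(t)=\frac jt\,r^{-j/2}e^{-(\lambda+\mu\nu)t}I_j\big(2t\sqrt{\lambda\mu\nu}\big), \tag{2}$$
where $I_j$ is the modified Bessel function. Since $I_1(z)=\frac z\pi\int_{-1}^1e^{zs}\sqrt{1-s^2}\,ds$,
$$b(t)=\frac1{2\pi\lambda}\int_{\gamma_-}^{\gamma_+}e^{-\gamma t}\sqrt{(\gamma_+-\gamma)(\gamma-\gamma_-)}\,d\gamma,\qquad\gamma_\pm=(\sqrt{\mu\nu}\pm\sqrt\lambda)^2. \tag{3}$$
Hence $b$ decreases on $(0,\infty)$, and $\Theta$ is a mixture of exponential variables with rates in $[\gamma_-,4\mu]$. Its mean is $1/(\mu\nu-\lambda)$.

## IV. Randomized Admission: $PS$ and $CD$ Schedulers

The *randomized scheduler* with parameter $p\in(0,1]$ uses $u=\bar u_\Phi$ and $q=p\,1\{\Phi<K\}$. This includes both families of [1].

### A. Blocking probability of the $\epsilon$-class

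The stationary law of $\Phi$ is $\pi_\ell\propto\prod_{j=1}^\ell(\rho p/\bar u_j)$, and the carried load is $a_p=\rho p(1-\pi_K)$. Define
$$d_\ell=1-\frac{\pi_K}{\pi_\ell}\sum_{j\le\ell}\pi_j,\qquad h(\ell)=\sum_{0\le j<\ell}d_j,\qquad\sigma_p^2=2\rho p\sum_{\ell<K}\pi_\ell d_\ell^2 .$$
Then $d_K=0$, and we set $d_{-1}=0$. Detailed balance gives
$$\rho p\,d_\ell+\bar u_\ell(1-d_{\ell-1})=a_p,\qquad0\le\ell\le K. \tag{4}$$
Multiplying by $\pi_\ell$ and taking partial sums yields $\rho p\,\pi_\ell d_\ell=\sum_{j\le\ell<i}\pi_j\pi_i(\bar u_i-\bar u_j)$. Consequently $0<d_\ell<1$ for $0\le\ell<K$.

Write $\bar a=a_1$, $\bar\nu=1-\bar a$, $\sigma=\sigma_1$ and $\delta=\bar a-a$. Outside the proof of Theorem 2, $\pi$, $d$ and $h$ will refer to $p=1$. For any admissible $(\ell,q,u)$, equation (4) gives
$$u-a+Qh=\delta-\Lambda,\qquad\Lambda:=\rho(1-q)d_\ell+(\bar u_\ell-u)(1-d_{\ell-1})\ge0. \tag{5}$$
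Taking expectations shows that every static scheduler satisfies
$$E[\Lambda]=\delta. \tag{6}$$
Thus $\bar a$ is the largest carried load, and $\delta/\rho$ is the excess of $P_B$ over its least value. Also $a_p<\bar a$ for $p<1$. By continuity, $a_p$ takes every value in $(0,\bar a]$.

### B. Expected sojourn time of the $\tau$-class

**Theorem 2.** For the randomized scheduler, with $\nu=1-a_p$,
$$\Delta_n=\frac{\mu\sigma_p^2}{2\nu(\mu\nu-\lambda)}\,\frac1n+O(n^{-3/2}),$$
uniformly over compact sets of $p\in(0,1]$ on which $\lambda<\mu\nu$.

*Proof.* By (4), $M(t)=Y(t)+h(\Phi(t))-h(\Phi(0))$ is the compensated sum of the jumps of $h(\Phi)$. These have size at most one and total rate at most $\rho+1$. Hence $E[M(t)^2]=\sigma_p^2t$, and $Ee^{\theta M(t)}\le e^{(\rho+1)\theta^2t}$ for $|\theta|\le1$.

Since $|nD-M(n\Theta)|\le K$, we get $E[D^2]=\sigma_p^2E[\Theta]/n+O(n^{-3/2})$. Taking $\theta=\pm c/\sqrt n$ and using the exponential tail of $\Theta$ gives $Ee^{c\sqrt n|D|}\le C$. Therefore $E[|D|^3e^{4\mu|D|}]=O(n^{-3/2})$. Theorem 1 and (1) finish the proof. ∎

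## V. Counter Schedulers and the Lower Boundary

Theorem 1 suggests keeping $Y$ from wandering. A *counter scheduler* maintains a real number $W$ with $\dot W=u-a$. It chooses $(q,u)$ as a function of $(W,\Phi)$, and we require $(W,\Phi)$ to be stationary with $E[W^2]<\infty$. Its carried load is then exactly $a$, and $Y(t)=W(t)-W(0)$.

By Bochner's theorem, $\int_0^\infty e^{-\gamma t}\operatorname{Cov}(W(0),W(t))\,dt\ge0$ for all $\gamma>0$. Together with (3), this gives
$$E[D^2]\le2\operatorname{Var}(W)/n^2. \tag{7}$$

### A. The threshold scheduler

The *threshold scheduler* uses $u=\bar u_\Phi$ and admits a call exactly when $W\le0$ and $\Phi<K$.

**Lemma 1.** Fix $a_0\in(0,\bar a)$. For each $a\in[a_0,\bar a)$, the threshold scheduler has a stationary regime, in which
$$Ee^{cW}+Ee^{-c\delta W}\le C. \tag{8}$$
If $\lambda<\mu\nu$ and $n\delta\ge C$, then
$$\Delta_n\le\frac\mu\nu\left[\frac{\operatorname{Var}(W)}{n^2}+\frac C{(n\delta)^3}\right]. \tag{9}$$
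The constants do not depend on $a$, $n$ or $\lambda$.

*Proof.* See Appendix B. ∎

At a fixed $a\in(0,\bar a)$, changing only the admission rule thus reduces the gap to $O(n^{-2})$, uniformly over stable tolerant loads. In particular, each $PS$ or $CD$ scheduler of [1] with $0<p<1$ and $\lambda<\mu\nu$ is strictly dominated for all large $n$.

### B. The optimal gap

For $f=f(x,\ell)$ put $\mathcal Lf=(u-a)\partial_xf+Qf$. Consider probability measures $m$ on quadruples $(x,\ell,q,u)$, with $x\in\mathbb R$ and $(\ell,q,u)$ admissible. Call $m$ *feasible* if $\int\mathcal Lf\,dm=0$ for all $f\in C_c^1$. Define
$$\kappa(a)=\inf\Big\{\int x^2\,dm:\ m\text{ feasible}\Big\}. \tag{10}$$
This linear program involves none of $n$, $\lambda$ and $\mu$.

**Theorem 3.** Let $0<a<\bar a$ and $\lambda<\mu\nu$. Then $0<\kappa(a)<\infty$, and as $n\to\infty$,
$$\boxed{\ \inf_{\text{static},\ E[u]=a}E[S_\tau]=\frac1{\mu\nu-\lambda}+\frac{\mu\,\kappa(a)}{\nu\,n^2}+o(n^{-2}).\ }$$
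For each $\eta>0$, some counter scheduler that does not depend on $n$, $\lambda$ or $\mu$ has $\limsup n^2\Delta_n\le\mu(\kappa(a)+\eta)/\nu$.

If $K=1$ and $U_1=\{1\}$, then
$$\kappa(a)=\nu^2+\Big(\frac{a\nu}{\rho\nu-a}\Big)^2,$$
and the threshold scheduler attains the boxed expansion.

*Proof.* See Appendix C. ∎

The main step in the lower bound is to extract an approximate counter from an arbitrary scheduler with a small gap.

### C. Near the least blocking probability

As $a$ approaches $\bar a$, the scheduler has fewer rejections with which to steer the counter.

**Theorem 4.** Assume $\lambda<\mu\bar\nu$, and let $\delta=\bar a-a$.

(i) For each $a_0\in(0,\bar a)$ there are $c,C,n_0$ such that, for all $n\ge n_0$ and $a\in[a_0,\bar a]$,
$$\frac c{n+n^2\delta^2}\le\Delta_n^*(a)\le\frac C{n+n^2\delta^2}.$$

(ii) If $n\to\infty$, $\delta\to0$ and $\delta\sqrt n\to\infty$, then
$$\Delta_n^*(a)\sim\frac{\mu\sigma^4}{4\bar\nu\,n^2\delta^2},$$
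and the threshold scheduler has this asymptotic gap.

(iii) If $n\to\infty$ and $\delta\sqrt n\to0$, then
$$\Delta_n^*(a)\sim\frac{\mu\sigma^2}{2\bar\nu(\mu\bar\nu-\lambda)\,n},$$
and the randomized scheduler with load $a$ has this asymptotic gap.

*Proof.* See Appendix D. ∎

## VI. A Numerical Example

Take $K=1$, $U_1=\{1\}$, $\rho=1/2$, $P_B=1/2$ and $\mu=8$. Then $a=1/4$ and $\kappa(a)=45/16$. The $PS$ scheduler needs $p=2/3$, for which $\sigma_p^2=9/32$. The table evaluates the leading terms in Theorems 2 and 3.

| $\lambda$ | Pseudo conservation law | Gap of $PS$ | Optimal gap |
|---|---|---|---|
| 5.6 | 2.5 | $3.75/n$ | $30/n^2$ |
| 5.96 | 25 | $37.5/n$ | $30/n^2$ |

The coefficient for randomized admission diverges at the stability limit. The optimal coefficient does not depend on $\lambda$.

## VII. Conclusions and Future Work

The $PS$ and $CD$ families cover the static region in the fluid limit. At a fixed interior blocking probability, however, their gap has order $1/n$, while the optimal gap has order $1/n^2$. One real counter suffices to approach the optimal constant. Near the least blocking probability, randomized admission has the optimal order only within distance $O(n^{-1/2})$.

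Two questions remain open. We have no closed form for (10) when $K\ge2$. When $\delta\sqrt n$ has a finite positive limit, we determine the order of the gap but not its constant.

## Appendix A: Proof of Theorem 1

Put $\alpha=\lambda/\nu=r\mu$. Let $-T_1>-T_2>\cdots$ be the $\tau$-arrival times before $0$, with sizes $B_1,B_2,\dots$, and let $T_0=0$. Set
$$R_k=B_1+\dots+B_k-\nu T_k,\qquad\xi_k=\int_{-T_k}^0(u(ns)-a)\,ds .$$
The stationary workload is $V=\sup_{k\ge0}(R_k+\xi_k)$. The residual sizes of the customers present are exponential, so Little's law gives $E[S_\tau]=\mu E[V]/\lambda$. The case $u\equiv a$ gives $1/(\mu\nu-\lambda)=\mu E[\max_kR_k]/\lambda$.

Let $J$ be the almost surely unique maximizer of $R$. Fact (b) below gives $E[T_J]<\infty$, so $E[\xi_J]=0$ by independence. Hence
$$\Delta_n=\frac\mu\lambda E\Big[\sup_kz_k\Big],\qquad z_k=\big(\xi_k-\xi_J-(R_J-R_k)\big)^+. \tag{11}$$
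Call $t=|T_k-T_J|$ the *lag* of $k$ and $y=R_J-R_k$ its *depth*. Given the $\tau$-input, $z_k$ has mean $E(X(t)-y)^+$ if $k>J$, and $E(-X(t)-y)^+$ if $k<J$.

We use three standard facts about this random walk [13].

**(a)** At the first descending ladder epoch, $(T,-R)$ has density $\alpha e^{-\alpha y}b(t-y/\nu)$. Indeed, $T$ is a busy period plus an independent idle period, and $-R$ is $\nu$ times the idle period.

**(b)** At the first ascending ladder epoch, $(T,R)$ has density $\alpha e^{-\mu y}b(t)$, of total mass $r$. Here $T$ is the first time that the difference of two Poisson processes, of rates $\lambda$ and $\mu\nu$, reaches $+1$. By reflection its density is $rb(t)$, and the overshoot is an independent exponential variable of rate $\mu$. It follows that
$$H(y):=P(\max_kR_k\le y)=1-re^{-(\mu-\alpha)y}.$$

**(c)** The parts of the walk before and after $J$ are independent. The latter is the walk conditioned to stay negative, an event of probability $H(0)=1-r$. This holds because $\{J=j\}$ factors into an event of the first $j$ steps and an event of the remaining steps.

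*Lower bound.* Let $k^+$ maximize $R_k$ over $k>J$. For the walk restarted at $J$, the event $k^+=J+m$ requires $R_m<0$ and $R_i<R_m$ for $0<i<m$, with no later value above $R_m$. The last requirement has probability $H(0)$, which cancels the conditioning in (c). Reversing the first $m$ steps turns the other requirements into the event that $m$ is the first descending ladder epoch. So the lag and depth of $k^+$ have the density in (a).

If $J>0$, let $k^-$ maximize $R_k$ over $k<J$. Its lag and depth form the last ascending ladder step, and have the defective density in (b).

Let $G^\pm$ be the depths of $k^\pm$, with $G^-=\infty$ if $J=0$. The two lag–depth pairs are independent by (c), and
$$P(G^+>y)=e^{-\alpha y},\qquad P(G^->y)\ge e^{-\mu y}.$$
Keeping in (11) only the one of $k^\pm$ with smaller depth gives
$$E\sup_kz_k\ge\iint\alpha e^{-(\alpha+\mu)y}\Big[b(t-y/\nu)\,E(X(t)-y)^++b(t)\,E(-X(t)-y)^+\Big]dt\,dy .$$
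Since $X(t)\le\nu t$, the first expectation vanishes for $t\le y/\nu$. For larger $t$ we have $b(t-y/\nu)\ge b(t)$. As $\alpha+\mu\le2\mu$, the right side is at least $\alpha E\phi_{-2\mu}(|D|)$. Since $\alpha\mu/\lambda=\mu/\nu$, this is the lower bound.

*Upper bound.* We use $\sup_kz_k\le\sum_kz_k$. Let $g_+(t,y)$ and $g_-(t,y)$ be the intensities of the lag–depth pairs of the indices $k>J$ and $k<J$, respectively. Put
$$A(t,y)=\sum_{j\ge1}\frac{(\alpha y)^{j-1}}{(j-1)!}\,b^{*j}(t).$$

By (c), the index $J+m$ contributes the law of $(T_m,-R_m)$ on $\{R_1,\dots,R_m<0\}$, weighted by $H(y)/H(0)$. After reversal, this event says that $m$ is a descending ladder epoch. Summing the convolution powers of (a) gives
$$g_+(t,y)=\alpha\,\frac{H(y)}{H(0)}\,e^{-\alpha y}A(t-y/\nu,y).$$

An index $k<J$ has lag $t$ and depth $y$ exactly when three conditions on disjoint sets of steps hold:

1. The walk restarted at $k$ has an ascending ladder point at $(t,y)$.
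2. $R_i<R_k+y$ for all $i<k$.
3. The walk never again exceeds $R_k+y$.

By reversal, the probabilities of condition 2 sum over $k\ge0$ to the mean number of steps needed to fall below $-y$. The undershoot is exponential with rate $\alpha$, so Wald's identity gives $(1+\alpha y)/(1-r)$ for this mean. Condition 3 has probability $1-r$. Summing the convolution powers of (b) gives
$$g_-(t,y)=\alpha(1+\alpha y)e^{-\mu y}A(t,y).$$

From (2) and $I_j\le I_1$ we have $b^{*j}\le j\,r^{-(j-1)/2}b$. Since $\alpha/\sqrt r\le\mu$,
$$A(t,y)\le(1+\mu y)e^{\mu y}b(t)\le e^{2\mu y}b(t).$$
The function $I_1(z)/z$ increases, so $b(t-y/\nu)\le e^{2\mu y}b(t)$. Also $H(y)/H(0)\le\min\{1+\alpha y,\,1/(1-r)\}$ and $\int A(t,y)\,dt=e^{\alpha y}$. These estimates give
$$g_\pm(t,y)\le\alpha e^{4\mu y}b(t),\qquad\int_0^\infty g_\pm(t,y)\,dt\le\frac\alpha{1-r}. \tag{12}$$
The first inequality yields $E\sum_kz_k\le\alpha E\phi_{4\mu}(|D|)$, which is the upper bound. ∎

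We will also need a variant. Applying the first inequality of (12) for $y\le y_0$ and the second for $y>y_0$ gives, for every $y_0>0$,
$$\Delta_n\le\frac\mu\nu\left[\frac{e^{4\mu y_0}}2E[D^2]+\frac2{1-r}\int_{y_0}^\infty\sup_tE(|X(t)|-y)^+\,dy\right]. \tag{13}$$

## Appendix B: Proof of Lemma 1

Let $F_+=e^{a_0(x+\ell)}$. For $x>0$ there are no admissions, so
$$\mathcal LF_+=\big[a_0(u-a)+u(e^{-a_0}-1)\big]F_+\le-\tfrac12a_0^2F_+ .$$
For $x\le0$, both $F_+$ and $\mathcal LF_+$ are bounded. Thus $\mathcal LF_+\le-\frac12a_0^2F_++C$ everywhere.

Let $F_-=e^{-\eta(x+h(\ell))}$ with $\eta=\delta/(2\rho+2)$. By (5) and the inequality $e^z\le1+z+z^2$ for $|z|\le1$,
$$\mathcal LF_-\le\big[-\eta(\delta-\Lambda)+(\rho+1)\eta^2\big]F_-\le-\tfrac12\eta\delta F_-+\eta\Lambda .$$
The last step uses that $\Lambda=0$ for $x\le0$ and $F_-\le1$ for $x>0$.

Start the process with $|x|\le L$. With probability bounded away from zero, all present calls leave by time $1$ and none arrives before time $1+(2L+2)/a$. On this event the process visits $(-L-1,0)$. Hence compact sets are petite.

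The function $F=1+F_++F_-$ tends to infinity with $|x|$. For each fixed $a$, it therefore satisfies $\mathcal LF\le-c'F+C'1_{\mathcal C}$ with $\mathcal C$ compact. For a nonexplosive right process, this drift condition, with $F$ bounded on the closed petite set $\mathcal C$, gives a stationary law under which $E[F]<\infty$ [14, Theorem 4.2].

Since $|\mathcal LF_\pm|\le CF_\pm$, we have $E[\mathcal LF_\pm]=0$. Thus $E[F_+]\le C$ and, by (6), $E[F_-]\le2$. This proves (8).

Finally, $|D|\le(|W(0)|+|W(n\Theta)|)/n$. For $n\delta\ge C$, (8) gives $E[|D|^3e^{4\mu|D|}]\le C(n\delta)^{-3}$. Theorem 1, (1) and (7) now give (9). ∎

## Appendix C: Proof of Theorem 3

Suppose that $W$ and $\omega$ are adapted, integrable and jointly stationary with the scheduler. Suppose also that $W$ is absolutely continuous with
$$\dot W=u-a+\omega. \tag{14}$$
Dynkin's formula then gives
$$E[\mathcal Lf(W,\Phi)+\omega\,\partial_xf(W,\Phi)]=0 \tag{15}$$
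for every $C^1$ function $f$ with $\partial_xf$ and $f(x,\ell+1)-f(x,\ell)$ bounded.

**Lemma 2.** Take any static scheduler with $\Delta_n<\infty$, and put $v=(\nu/\mu)\exp(2\mu n^{-1/4})\,n^2\Delta_n$. There are bounded processes $W,\omega$ as in (14) such that
$$E[W^2]\le v,\qquad E|\omega|\le4vn^{-3/2}+4\mu\sqrt v/n .$$

*Proof.* Let $y_0=n^{-1/4}$ and $\theta=2/(ny_0)$. For real $x$,
$$n^2\phi_{-2\mu}(|x|/n)\ge\tfrac12e^{-2\mu y_0}\min\{x^2,n^2y_0^2\}\ge e^{-2\mu y_0}\,\frac{1-\cos\theta x}{\theta^2}.$$
Theorem 1 therefore gives $E[1-\cos\theta Y(n\Theta)]\le\theta^2v$. By (3), there is $\gamma\in(0,4\mu/n]$ with
$$\int_0^\infty\gamma e^{-\gamma s}E[1-\cos\theta Y(s)]\,ds\le\theta^2v .$$
Define the stationary adapted process
$$\zeta(t)=\int_0^\infty\gamma e^{-\gamma s}\exp\Big(i\theta\int_{t-s}^t(u(s')-a)\,ds'\Big)ds .$$
It satisfies $|\zeta|\le1$, $1-E[\operatorname{Re}\zeta]\le\theta^2v$, and
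$$\dot\zeta=i\theta(u-a)\zeta+\gamma(1-\zeta).$$
Thus $\frac d{dt}|\zeta|^2=2\gamma(\operatorname{Re}\zeta-|\zeta|^2)$, and stationarity gives $E|\zeta|^2=E[\operatorname{Re}\zeta]$. Consequently
$$E|1-\zeta|^2=1-E[\operatorname{Re}\zeta]\le\theta^2v .$$
Set $W=\operatorname{Im}\zeta/\theta$. Then $E[W^2]\le v$, and (14) holds with $\omega=(u-a)(\operatorname{Re}\zeta-1)-\gamma W$. Finally, $E|\omega|\le\theta^2v+\gamma\sqrt v$. ∎

*Lower bound.* Take schedulers at speeds $n\to\infty$, with loads $a_n\to a$, such that $n^2\Delta_n$ has a finite limit. Let $m_n$ be the law of $(W,\Phi,q,u)$ from Lemma 2. Since $v$ is bounded, these laws are tight and $E|\omega|\to0$.

By (15), for $f\in C_c^1$ and with $\mathcal L$ taken at load $a$,
$$\Big|\int\mathcal Lf\,dm_n\Big|\le\|\partial_xf\|_\infty\big(E|\omega|+|a_n-a|\big)\to0 .$$
The function $\mathcal Lf$ is bounded and continuous, so every weak limit $m$ is feasible. Fatou's lemma gives $\kappa(a)\le\int x^2dm\le\lim v$. Passing to subsequences, we conclude that
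$$\liminf n^2\Delta_n^*(a_n)\ge\mu\kappa(a)/\nu\qquad\text{whenever }a_n\to a. \tag{16}$$

*Finiteness and positivity.* The stationary law of the threshold scheduler is feasible, so $\kappa(a)<\infty$ by Lemma 1. The same compactness argument shows that the infimum in (10) is attained, say by $m$.

Suppose $\kappa(a)=0$, so that $m$ is concentrated on $x=0$. A test function equal to $x\,1\{\ell=0\}$ near $x=0$ gives $a\,m(\ell=0)=0$. Test functions equal to $1\{\ell\le j\}$ near $x=0$ give $\underline u_{j+1}\,m(\ell=j+1)\le\rho\,m(\ell=j)$. Thus $m=0$, a contradiction.

*Upper bound.* Let $m$ be optimal, and let $\chi$ be a centred logistic density of variance $\eta$. It is positive and satisfies $|\chi'|\le C\chi$. Feasibility is preserved by translation in $x$, so the convolution $m*\chi$ in that coordinate is feasible. Its second moment is $\kappa(a)+\eta$.

Let $q(x,\ell)$ and $u(x,\ell)$ be the conditional means of the actions under $m*\chi$. For example,
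$$u(x,\ell)=\frac{\int u'\,\chi(x-x')\,1\{\ell'=\ell\}\,dm}{\int\chi(x-x')\,1\{\ell'=\ell\}\,dm}.$$
On levels of zero mass, use any constant admissible action. These functions are admissible because the action sets are intervals. They are $C^1$ with bounded derivatives because $|\chi'|\le C\chi$.

They therefore define a Feller process $(W,\Phi)$. The flow $\dot x=u(x,\ell)-a$ preserves $C_c^1$, so $C_c^1$ is a core for its generator. It remains a core after the bounded jump operator is added.

Since $\mathcal L$ is affine in $(q,u)$, the $(x,\ell)$-marginal of $m*\chi$ annihilates the generator on this core. A probability measure with that property is stationary [15, Proposition 4.9.2]. We have thus built a counter scheduler with $E[W^2]=\kappa(a)+\eta$.

For any counter scheduler, $E(|X(t)|-y)^+\le2E(|W|/n-y/2)^+$. The integral in (13) is therefore at most
$$2n^{-2}E[W^2;\,|W|>ny_0/2]=o(n^{-2}).$$
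Use (7), let $n\to\infty$, and then let $y_0\to0$. This gives
$$\limsup n^2\Delta_n\le\mu\operatorname{Var}(W)/\nu. \tag{17}$$
Since $\eta$ is arbitrary, (16) and (17) prove the expansion.

*The case $K=1$, $U_1=\{1\}$.* Let $m$ be feasible, with $x$-marginal $w$. Let $m_0,m_1$ be the parts of $w$ at $\ell=0,1$, and let $\tilde m\le m_0$ be the $x$-marginal of $q\,dm$.

Test functions independent of $\ell$ show that the finite signed measure $\nu m_1-am_0$ has zero derivative, so it vanishes. Hence $m_0=\nu w$ and $m_1=aw$. Test functions supported on $\ell=1$ then give
$$a\nu w'=\rho\tilde m-aw$$
in the sense of distributions. It follows that $w$ has an absolutely continuous density, and
$$-w/\nu\le w'\le\beta w,\qquad\beta=\frac{\rho\nu-a}{a\nu}>0. \tag{18}$$

For the threshold scheduler, $\tilde m=m_0\,1\{x\le0\}$. Its density $w_*$ therefore satisfies $w_*'=\beta w_*$ on $x<0$ and $w_*'=-w_*/\nu$ on $x>0$. This is the density of a difference of independent exponential variables with means $\nu$ and $1/\beta$. Its variance is $\nu^2+\beta^{-2}$.

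Now take any feasible $w$ of finite variance, translated to have the mean of $w_*$. By (18), $w/w_*$ is nonincreasing on $x<0$ and nondecreasing on $x>0$. So $I=\{w<w_*\}$ is an interval. If it is empty, then $w=w_*$. Equality of masses and means rules out the whole line and half-lines.

Otherwise $I=(x_1,x_2)$, and $(x-x_1)(x-x_2)(w-w_*)\ge0$ everywhere. Integrating shows that the variance of $w$ is at least that of $w_*$. Centring $w_*$ gives $\kappa(a)=\nu^2+\beta^{-2}$, and (17) shows that the threshold scheduler attains it. ∎

## Appendix D: Proof of Theorem 4

Write $\varsigma=\sigma^2/2$ and $\Sigma=\rho q\,d_\ell^2+u\,d_{\ell-1}^2$. Under the randomized scheduler with $p=1$, $\Sigma$ has mean $\sigma^2$. Hence there is a function $h_2(\ell)$ with $\Sigma+Qh_2=\sigma^2$ at the actions of that scheduler. The left side is affine in $(q,u)$, and $0<d_\ell<1$ for $0\le\ell<K$. Therefore, at all admissible actions,
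$$|\Sigma+Qh_2-\sigma^2|\le C\Lambda. \tag{19}$$

**Lemma 3.** Let $W,\omega$ be as in (14), and put $Z=W+h(\Phi)$. For $G\in C_c^2(\mathbb R)$ and $0<\eta\le1$,
$$\Big|E\Big[\frac{\delta-\Lambda}\eta\,G(\eta Z)+\varsigma G'(\eta Z)\Big]\Big|\le C_G\Big(\eta+\delta+\frac{E|\omega|}\eta\Big).$$

*Proof.* Let $g(z)=G(\eta z)$. Apply (15) to
$$f=\int_0^zg(s)\,ds+\tfrac12g'(z)h_2(\ell),\qquad z=x+h(\ell).$$
Taylor's formula and (5) give
$$\mathcal Lf=(\delta-\Lambda)g(z)+\tfrac12(\Sigma+Qh_2)g'(z)+O(\eta^2),\qquad\partial_xf=O(1).$$
By (19) and (6), replacing $\Sigma+Qh_2$ by $\sigma^2$ changes the expectation by $O(\eta\delta)$. Divide by $\eta$. ∎

*Part (ii), lower bound.* Take schedulers for which $\delta^2v\to L<\infty$, with $v,W,\omega$ from Lemma 2. Then
$$E|\omega|/\delta=O\big((\delta\sqrt n)^{-3}+(\delta\sqrt n)^{-2}\big)\to0 .$$
Along a subsequence, $\delta Z$ converges in law to some $\hat Z$ with $E[\hat Z^2]\le L$. Since $\Lambda\ge0$, Lemma 3 with $\eta=\delta$ gives
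$$E[G(\hat Z)+\varsigma G'(\hat Z)]\ge0$$
for all nonnegative $G\in C_c^2$. A smooth cutoff and dominated convergence extend this to $G(z)=(z-\varsigma)^2$, for which it reads $E[\hat Z^2]\ge\varsigma^2$. Thus $L\ge\sigma^4/4$, which is the required lower bound.

*Part (ii), upper bound.* Use the threshold scheduler, for which $\omega=0$. By (8), $\delta Z$ has uniformly bounded exponential moments, and any limit $\hat Z$ is nonpositive.

If $G$ is supported in $(-\infty,0)$, then $\Lambda G(\delta Z)=0$, because $\Lambda>0$ forces $Z>0$. For such $G$, Lemma 3 gives $E[G(\hat Z)+\varsigma G'(\hat Z)]=0$. So on $(-\infty,0)$, the law of $\hat Z$ has density proportional to $e^{z/\varsigma}$. Let $\vartheta$ be the mass of this part; the remaining mass is at $0$. Then
$$\operatorname{Var}(\hat Z)=(2\vartheta-\vartheta^2)\varsigma^2\le\varsigma^2 .$$
Hence $\limsup\delta^2\operatorname{Var}(W)\le\sigma^4/4$, and (9) completes the proof of (ii).

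*Part (iii).* A randomized scheduler with load $a\to\bar a$ has $p\to1$, so Theorem 2 gives the upper bound.

For an arbitrary scheduler, (5) shows that
$$M(t)=Y(t)+h(\Phi(t))-h(\Phi(0))-\int_0^t(\delta-\Lambda)\,ds$$
is a martingale with jumps of size at most one and $\langle M\rangle_t=\int_0^t\Sigma\,ds$. The integral $\int_0^tQh_2\,ds$ is a bounded term plus a martingale of variance $O(t)$. Thus (19) and (6) give
$$E|\langle M\rangle_t-\sigma^2t|\le C(1+\sqrt t+\delta t).$$

The martingales $M(nt)/\sqrt n$ therefore have uniformly vanishing jumps and continuous brackets converging to $\sigma^2t$. By the martingale central limit theorem [15, Theorem 7.1.4], $M(nt)/\sqrt n$ converges in law to $N(0,\sigma^2t)$. So does $Y(nt)/\sqrt n$, because $E|Y(nt)-M(nt)|\le K+2\delta nt=o(\sqrt n)$.

Finally, $n\phi_{-2\mu}(x/n)=\phi_{-2\mu/\sqrt n}(x/\sqrt n)$, and $b(t)$ is continuous in $\nu$. Theorem 1 and Fatou's lemma give
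$$\liminf n\Delta_n\ge\frac{\mu\sigma^2}{2\bar\nu(\mu\bar\nu-\lambda)}.$$

*Part (i).* For the upper bound, use Theorem 2 when $\delta\sqrt n\le1$, noting that $p\ge a_0/\rho$. When $\delta\sqrt n>1$, use (9) and $\operatorname{Var}(W)\le C/\delta^2$.

If the lower bound fails, there are schedulers with $n\to\infty$, $a_n\to a\in[a_0,\bar a]$ and $(n+n^2\delta^2)\Delta_n\to0$. The case $a<\bar a$ contradicts (16) and $\kappa(a)>0$. The case $\delta\to0$, $\delta\sqrt n\to\infty$ contradicts (ii).

After passing to a subsequence, it remains to treat $\delta\sqrt n\le L$ for some finite $L$. Here $v=o(n)$, so Lemma 2 gives $Z/\sqrt n\to0$ in probability and $\sqrt n\,E|\omega|\to0$. Lemma 3 with $\eta=n^{-1/2}$ then gives $LG(0)+\varsigma G'(0)\ge0$ for every nonnegative $G\in C_c^2$. Choosing $G(0)=1$ and $G'(0)<-L/\varsigma$ gives a contradiction. ∎
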